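# A SHORT PROOF OF STRONG CONVERGENCE FOR TWO INERTIAL LINESEARCH EXTRAGRADIENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng proved that two inertial linesearch extragradient algorithms converge strongly to the solution of a bilevel split variational inequality with a fixed-point constraint. In his setting the problem is feasible, the lower-level mappings are pseudomonotone and weak-to-strong continuous, the upper-level mapping is Lipschitzian and strongly monotone, and the constraint is given by a quasi-nonexpansive mapping $T$ with $I-T$ demiclosed at zero. We give one short, self-contained proof of both theorems under his hypotheses and parameter conditions. It needs no preliminary bound on the iterates, no asymptotic regularity, and no lemma on non-monotone real sequences.

**Keywords.** Bilevel split variational inequality; Linesearch; Quasi-nonexpansive mapping; Strong convergence

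## 1. INTRODUCTION

For a nonempty closed convex subset $K$ of a real Hilbert space $\mathcal H$, write $P_K$ for the metric projection onto $K$. We use the following standard facts, in which $x\in\mathcal H$:

- (i) $v=P_Kx$ if and only if $v\in K$ and $\langle x-v,y-v\rangle\le0$ for all $y\in K$;
- (ii) $\|P_Kx-P_Ky\|\le\|x-y\|$ for $y\in\mathcal H$;
- (iii) $\|P_Kx-y\|^2\le\|x-y\|^2-\|x-P_Kx\|^2$ for $y\in K$;
- (iv) $\|\nu x+(1-\nu)y\|^2=\nu\|x\|^2+(1-\nu)\|y\|^2-\nu(1-\nu)\|x-y\|^2$ for $y\in\mathcal H$ and $\nu\in[0,1]$.

The variational inequality for a mapping $V:K\to\mathcal H$ asks for a point of
$$\operatorname{Sol}(K,V)=\{q\in K:\langle Vq,y-q\rangle\ge0\ \text{ for all } y\in K\}.$$
Korpelevich's extragradient method [9] treats this problem for monotone Lipschitzian $V$. Iusem and Svaiter [8] and Solodov and Svaiter [13] dispensed with the Lipschitz condition by using a linesearch to find a hyperplane that separates the current point from the solutions.

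Now take nonempty closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ in real Hilbert spaces, a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, and mappings $F:C\to\mathcal H_1$ and $G:Q\to\mathcal H_2$. The split variational inequality of Censor, Gibali and Reich [7] has the solution set
$$\Omega=\{x\in\operatorname{Sol}(C,F):Ax\in\operatorname{Sol}(Q,G)\}.$$
Anh [1] gave a linesearch method for a strongly monotone variational inequality over $\Omega$. Ceng [6] added inertia, a viscosity term and a fixed-point constraint. His Theorems 3.1 and 3.2 establish strong convergence of the two resulting algorithms under conditions (A1)–(A7), which are restated in Section 3.

The proof of the first theorem in [6] has eight steps. It bounds the iterates, analyses the linesearch through nested cases, and then distinguishes whether the distance to the solution is eventually monotone, using Maingé's lemma [11] when it is not. We know of no other proof for these algorithms. For related ones, shorter proofs move the last distinction into the lemma of Saejung and Yotkaew [12]; see [14], and [3, Lemma 3.1] for a recent lemma of the same kind. There are also general convergence theorems for strongly quasi-nonexpansive sequences [2], which place that work in the proof of the general theorem.

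Here we use none of these results. A single residual $r_k$ controls the distance from $x^k$ to the intermediate points of the $k$th iteration. It also measures the progress that the lower-level steps make towards the solution, and this progress absorbs the error of evaluating the upper-level mappings away from $x^k$. Both algorithms therefore obey the same scalar recursion, with constants that do not depend on a bound for the iterates. Compactness is needed only at the indices where a certain term of the recursion is negative, and there strong monotonicity supplies the bound. The nested cases for the linesearch are replaced by one inequality, (2.4).

Several ingredients are borrowed. The half-space description of the linesearch step comes from [8, 13]. Lemma 2.1(a) and the distance estimates in Step 2 are streamlined forms of Steps 2–4 of [6]; see [5] for a general treatment of the split step. Dividing a residual by the step size inside a scalar recursion is a known device, which we recall from work on split problems such as [10, 15]. The last lines of the proof are the usual argument for Xu's lemma [16]. Our contribution is the shorter proof obtained by organizing these ingredients around $r_k$.

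Section 2 treats the linesearch, and Section 3 proves convergence.

## 2. PRELIMINARIES

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A mapping $V:K\to\mathcal H$ is *pseudomonotone* if $\langle Vx,y-x\rangle\ge0$ implies $\langle Vy,y-x\rangle\ge0$ for $x,y\in K$. It is *weak-to-strong continuous* if $x^n\rightharpoonup x$ in $K$ implies $Vx^n\to Vx$. In that case it is bounded on bounded sets, because bounded sequences in $K$ have subsequences converging weakly in $K$.

A mapping $T:K\to K$ is *quasi-nonexpansive* if its fixed-point set $\operatorname{Fix}(T)$ is nonempty and $\|Tx-q\|\le\|x-q\|$ for all $x\in K$ and $q\in\operatorname{Fix}(T)$. Then
$$\operatorname{Fix}(T)=\{q\in K:\|Tx-q\|^2\le\|x-q\|^2\ \text{ for all } x\in K\},$$
as the choice $x=q$ shows. Each of these inequalities is affine in $q$, so $\operatorname{Fix}(T)$ is closed and convex (compare [4]). We call $I-T$ *demiclosed at zero* if $x^n\rightharpoonup x$ in $K$ and $x^n-Tx^n\to0$ together imply $Tx=x$.

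We next write the linesearch step as an operator. Let $V:K\to\mathcal H$ be pseudomonotone and weak-to-strong continuous, and fix $\gamma\in(0,1)$. For $u\in K$, put $e=u-P_K(u-Vu)$. By (i),
$$\langle Vu-e,\ y-u+e\rangle\ge0\qquad\text{for all }y\in K. \tag{2.1}$$
Taking $y=u$ gives $\langle Vu,e\rangle\ge\|e\|^2$, and hence $\|e\|\le\|Vu\|$.

The trial points are $u-\gamma^ie\in K$ for $i=0,1,2,\dots$. A trial point $w$ is *accepted* if $\langle Vw,e\rangle\ge\frac12\|e\|^2$. A rejected point $\tilde w$ satisfies $\langle Vu-V\tilde w,e\rangle>\frac12\|e\|^2$, so
$$0<\|e\|<2\|Vu-V\tilde w\|. \tag{2.2}$$
Since the trial points tend to $u$ and $V$ is continuous, they cannot all be rejected. Let $w=u-\gamma^ie$ be the first accepted one, and define
$$D=\{x\in\mathcal H:\langle Vw,x-w\rangle\le0\},\qquad Uu=P_KP_Du,\qquad d(u)=\|u-P_Du\|.$$
If $e=0$, then $w=u$, $Uu=u$ and $d(u)=0$. Otherwise $\langle Vw,u-w\rangle>0$ and
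$$P_Du=u-\frac{\langle Vw,u-w\rangle}{\|Vw\|^2}\,Vw.$$
In either case,
$$d(u)\,\|Vw\|=\langle Vw,u-w\rangle\ge\tfrac12\gamma^i\|e\|^2\ge\tfrac12\|u-w\|^2. \tag{2.3}$$

**Lemma 2.1.** *Let $V$, $U$ and $d$ be as above, and suppose that $\operatorname{Sol}(K,V)\ne\emptyset$.*

*(a) For $u\in K$ and $q\in\operatorname{Sol}(K,V)$, we have $\|Uu-u\|\le d(u)$ and $\|Uu-q\|^2\le\|u-q\|^2-d(u)^2$.*

*(b) If $u^n\rightharpoonup\hat u$ in $K$ and $d(u^n)\to0$, then $\hat u\in\operatorname{Sol}(K,V)$.*

*(c) The set $\operatorname{Sol}(K,V)$ is closed and convex.*

*Proof.* (a) The first inequality follows from (ii). Pseudomonotonicity gives $\langle Vw,w-q\rangle\ge0$, so $q\in D\cap K$. The second inequality now follows from (ii) for $P_K$ and (iii) for $P_D$.

(b) Let $e^n$ and $w^n$ correspond to $u^n$. Since $\|u^n-w^n\|\le\|e^n\|\le\|Vu^n\|$, the sequences $\{w^n\}$ and $\{Vw^n\}$ are bounded. Hence $u^n-w^n\to0$ by (2.3).

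If the first trial point for $u^n$ is accepted, then $e^n=u^n-w^n$, and we put $\tilde w^n=u^n$. Otherwise let $\tilde w^n=u^n+(w^n-u^n)/\gamma$ be the last rejected point. Then $\tilde w^n\rightharpoonup\hat u$ in $K$, and (2.2) gives
$$\|e^n\|\le\|u^n-w^n\|+2\|Vu^n-V\tilde w^n\|\to0. \tag{2.4}$$
In (2.1), written for $u^n$, the first factor thus tends strongly to $V\hat u$ and the second weakly to $y-\hat u$. So $\langle V\hat u,y-\hat u\rangle\ge0$ for all $y\in K$.

(c) By (a) with $u=q$, every solution is fixed by $U$. Conversely, if $Uu=u$, then $d(u)=0$ by (a), and $u$ is a solution by (b). Thus $\operatorname{Sol}(K,V)$ is the fixed-point set of the quasi-nonexpansive mapping $U$. $\square$

## 3. MAIN RESULTS

Let $C$, $Q$, $A$ and $\Omega$ be as in Section 1. Our hypotheses are those of [6].

- (A1) $F:C\to\mathcal H_1$ is pseudomonotone.
- (A2) $F$ is weak-to-strong continuous.
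- (A3) $G:Q\to\mathcal H_2$ is pseudomonotone.
- (A4) $G$ is weak-to-strong continuous.
- (A5) $f,\Phi:C\to\mathcal H_1$ are Lipschitzian with constants $\delta\in(0,1)$ and $\kappa$, respectively, and $\langle\Phi x-\Phi y,x-y\rangle\ge\eta\|x-y\|^2$ on $C$ for some $\eta>0$. Moreover, $0<\mu<2\eta/\kappa^2$ and $\delta<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.
- (A6) $T:C\to C$ is quasi-nonexpansive, $I-T$ is demiclosed at zero, and $S:=\operatorname{Fix}(T)\cap\Omega\ne\emptyset$.
- (A7) The numbers $\varepsilon_k\in(0,1]$ and $\beta_k,\nu_k\in(0,1)$ satisfy $\beta_k+\nu_k\le1$, $\beta_k\to0$, $\sum_k\beta_k=\infty$, $\varepsilon_k/\beta_k\to0$ and $0<\liminf_k\nu_k\le\limsup_k\nu_k<1$.

Fix $\gamma,\ell\in(0,1)$. Let $U_G,d_G$ be given by Section 2 for the data $(Q,G,\gamma)$, and $U_F,d_F$ for the data $(C,F,\ell)$.

**Algorithm 3.1.** Choose $x^0,x^1\in C$, $\alpha>0$, $\{\delta_k\}\subset[\underline\delta,\bar\delta]\subset\big(0,\frac1{1+\|A\|^2}\big)$, and $\{\lambda_k\}\subset(0,1)$ with $\lambda_k\to\lambda\in(0,1)$. For $k\ge1$, pick $\alpha_k\in[0,\alpha]$ with $\alpha_k\|x^k-x^{k-1}\|\le\varepsilon_k$, and compute
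$$
\begin{aligned}
p^k&=x^k+\alpha_k(x^k-x^{k-1}),\qquad u^k=P_Q(Ap^k),\qquad t^k=U_Gu^k,\\
\bar u^k&=P_C\big(p^k+\delta_kA^*(t^k-Ap^k)\big),\qquad z^k=(1-\lambda_k)\bar u^k+\lambda_kU_F\bar u^k,\\
x^{k+1}&=P_C\big[\beta_kf(z^k)+\nu_kp^k+((1-\nu_k)I-\beta_k\mu\Phi)Tz^k\big].
\end{aligned}
$$

**Algorithm 3.2.** Proceed as in Algorithm 3.1, with the last line replaced by
$$x^{k+1}=P_C\big[\beta_kf(x^k)+\nu_kx^k+((1-\nu_k)I-\beta_k\mu\Phi)Tz^k\big].$$

**Remark 3.1.** These are the two algorithms of [6]. Steps 2–4 there compute $U_Gu^k$, and Steps 5–7 compute $U_F\bar u^k$. The branches that skip a linesearch correspond to $e=0$. By Section 2, both linesearches terminate.

**Theorem 3.1** ([6, Theorems 3.1 and 3.2]). *Assume (A1)–(A7). There is exactly one $x^*\in S=\operatorname{Fix}(T)\cap\Omega$ such that*
$$\langle(\mu\Phi-f)x^*,q-x^*\rangle\ge0\qquad\text{for all }q\in S, \tag{3.1}$$
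*and every sequence $\{x^k\}$ generated by Algorithm 3.1 or Algorithm 3.2 converges strongly to $x^*$.*

*Proof.* Put $B=\mu\Phi-f$ and $\rho=\tau-\delta\in(0,1)$. For $x,y\in C$, expanding the square gives
$$\|(I-\mu\Phi)x-(I-\mu\Phi)y\|^2\le(1-2\mu\eta+\mu^2\kappa^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2.$$
So $I-B$ is a contraction with constant $1-\rho$, and therefore
$$\langle Bx-By,x-y\rangle\ge\rho\|x-y\|^2. \tag{3.2}$$
By Section 2, $S$ is closed and convex. By (i), the solutions of (3.1) are the fixed points of the contraction $P_S(I-B):S\to S$. Hence $x^*$ exists and is unique.

Both algorithms have the form
$$x^{k+1}=P_C(m^k-\beta_kh^k),\qquad m^k=\nu_ks^k+(1-\nu_k)Tz^k.$$
In the first, $s^k=p^k$ and $h^k=\mu\Phi Tz^k-f(z^k)$. In the second, $s^k=x^k$ and $h^k=\mu\Phi Tz^k-f(x^k)$. Set $a_k=\|x^k-x^*\|$, and define the residual $r_k\ge0$ by
$$r_k^2=\|p^k-x^k\|^2+\|u^k-Ap^k\|^2+d_G(u^k)^2+d_F(\bar u^k)^2+\|Tz^k-s^k\|^2.$$

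**Step 1.** *If $x^k\rightharpoonup\hat x$ and $r_k\to0$ along a subsequence, then $\hat x\in S$.*

Lemma 2.1(a) gives $\|t^k-Ap^k\|\le2r_k$ and $\|z^k-\bar u^k\|\le r_k$. Since $x^k\in C$ and $2\delta_k\|A\|\le1$, property (ii) and the triangle inequality give, for every $k$,
$$
\begin{gathered}
\|\bar u^k-x^k\|\le2r_k,\qquad\|z^k-x^k\|\le3r_k,\qquad\|u^k-Ax^k\|\le(1+\|A\|)r_k,\\
\|Tz^k-x^k\|\le2r_k,\qquad\|m^k-x^k\|\le2r_k.
\end{gathered}\tag{3.3}
$$
Along the subsequence we thus have $\bar u^k\rightharpoonup\hat x$, $u^k\rightharpoonup A\hat x$ and $z^k\rightharpoonup\hat x$, while $d_F(\bar u^k)$, $d_G(u^k)$ and $\|z^k-Tz^k\|$ tend to zero. Lemma 2.1(b) gives $\hat x\in\Omega$, and demiclosedness gives $T\hat x=\hat x$.

**Step 2.** *There is $c>0$ such that, for every $k$,*
$$\|m^k-x^*\|^2\le a_k^2+2\varepsilon_k(1+a_k)-2c\,r_k^2. \tag{3.4}$$

By (ii) and $\delta_k\|A\|^2\le1$, followed by Lemma 2.1(a) for $G$ and (iii) for $P_Q$,
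$$
\begin{aligned}
\|\bar u^k-x^*\|^2&\le\|p^k-x^*\|^2+\delta_k\big(2\langle Ap^k-Ax^*,t^k-Ap^k\rangle+\|t^k-Ap^k\|^2\big)\\
&=\|p^k-x^*\|^2+\delta_k\big(\|t^k-Ax^*\|^2-\|Ap^k-Ax^*\|^2\big)\\
&\le\|p^k-x^*\|^2-\delta_k\big(\|u^k-Ap^k\|^2+d_G(u^k)^2\big).
\end{aligned}
$$
By (A6), (iv) and Lemma 2.1(a) for $F$,
$$
\begin{aligned}
\|Tz^k-x^*\|^2&\le\|z^k-x^*\|^2\le\|\bar u^k-x^*\|^2-\lambda_kd_F(\bar u^k)^2,\\
\|m^k-x^*\|^2&=\nu_k\|s^k-x^*\|^2+(1-\nu_k)\big(\|Tz^k-x^*\|^2-\nu_k\|Tz^k-s^k\|^2\big).
\end{aligned}
$$
Since $\|p^k-x^k\|\le\varepsilon_k\le1$, both $\|p^k-x^*\|^2$ and $\|s^k-x^*\|^2$ are at most
$$(a_k+\varepsilon_k)^2\le a_k^2+2\varepsilon_k(1+a_k)-\|p^k-x^k\|^2.$$
Together these estimates give (3.4) with $2c=\inf_k(1-\nu_k)\min\{\delta_k,\lambda_k,\nu_k\}\in(0,1)$.

**Step 3.** *There are numbers $\theta_k\to0$ such that*
$$a_{k+1}^2\le(1-\rho\beta_k)a_k^2-\beta_kb_k+\beta_k\theta_k(1+a_k^2), \tag{3.5}$$
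*where*
$$b_k=\rho a_k^2+2\langle Bx^*,x^k-x^*\rangle+c\,r_k^2/\beta_k.$$

By (3.3), $\|h^k-Bx^k\|\le(2\mu\kappa+3\delta)r_k$. Also $\|Bx^k\|\le\|Bx^*\|+(\mu\kappa+\delta)a_k$. Finally, $c\,r_k^2\le(1+a_k)^2$, because the left side of (3.4) is nonnegative. Hence there is a constant $M$, independent of $k$, with
$$\|h^k-Bx^k\|\le Mr_k,\qquad\|h^k\|\le M(1+a_k).$$
These bounds, (3.2) and (3.3) yield
$$
\begin{aligned}
\langle h^k,m^k-x^*\rangle&=\langle Bx^k,x^k-x^*\rangle+\langle h^k-Bx^k,x^k-x^*\rangle+\langle h^k,m^k-x^k\rangle\\
&\ge\rho a_k^2+\langle Bx^*,x^k-x^*\rangle-3M(1+a_k)r_k.
\end{aligned}
$$
By (ii) and (3.4), it follows that
$$
\begin{aligned}
a_{k+1}^2&\le\|m^k-x^*\|^2-2\beta_k\langle h^k,m^k-x^*\rangle+\beta_k^2\|h^k\|^2\\
&\le(1-\rho\beta_k)a_k^2-\beta_kb_k+\big[6M\beta_k(1+a_k)r_k-c\,r_k^2\big]+(2\varepsilon_k+M^2\beta_k^2)(1+a_k)^2.
\end{aligned}
$$
The bracket, a quadratic in $r_k$, is at most $9M^2\beta_k^2(1+a_k)^2/c$. Since $(1+a_k)^2\le2(1+a_k^2)$, we obtain (3.5) with
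$$\theta_k=4\varepsilon_k/\beta_k+2M^2(1+9/c)\beta_k\to0.$$

**Step 4.** *We have $\liminf_kb_k\ge0$, and consequently $a_k\to0$.*

Suppose that $b_k\le-\xi<0$ along a subsequence. At these indices,
$$\rho a_k^2+c\,r_k^2/\beta_k\le2\|Bx^*\|a_k.$$
So $a_k\le2\|Bx^*\|/\rho$ and $c\,r_k^2\le4\beta_k\|Bx^*\|^2/\rho\to0$ along the subsequence. A further subsequence of $\{x^k\}$ then converges weakly to a point $\hat x$, which lies in $S$ by Step 1. But $2\langle Bx^*,x^k-x^*\rangle\le b_k\le-\xi$ gives $\langle Bx^*,\hat x-x^*\rangle<0$, contrary to (3.1). Thus $\liminf_kb_k\ge0$.

Now let $\xi>0$ be arbitrary. For all large $k$ we have $\theta_k\le\rho/2$ and $\theta_k-b_k\le\rho\xi/2$, so (3.5) gives
$$a_{k+1}^2-\xi\le\big(1-\tfrac12\rho\beta_k\big)(a_k^2-\xi).$$
The factors $1-\frac12\rho\beta_k$ lie in $(0,1)$, and their partial products tend to zero because $\sum_k\beta_k=\infty$. Hence $\limsup_ka_k^2\le\xi$. Since $\xi$ is arbitrary, $x^k\to x^*$. $\square$

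When $F=G=0$, both $U_F$ and $U_G$ are identity mappings. Theorem 3.1 then gives the split feasibility results [6, Corollaries 3.1 and 3.2].

**Corollary 3.1.** *Let $\Gamma=\{x\in C:Ax\in Q\}$, and assume (A5)–(A7) with $\Gamma$ in place of $\Omega$. Run either algorithm with $t^k=u^k$ and $z^k=\bar u^k$. Then $\{x^k\}$ converges strongly to the unique solution of (3.1) for $S=\operatorname{Fix}(T)\cap\Gamma$.*

**Remark 3.2.** The proof does not use the condition $\beta_k+\nu_k\le1$. Of $\{\lambda_k\}$ it uses only $\inf_k\lambda_k>0$ and $\lambda_k\le1$. Of the inertial step it uses only $\|p^k-x^k\|\le\varepsilon_k$.
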